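# HOW MANY DIGITS ARE NEEDED TO DECIDE A POLYNOMIAL SYSTEM IN FIXED DIMENSION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renegar asked for algorithms that work from approximate data, never err, run in polynomial time, and use little more than the minimal number of digits. We determine what is possible when deciding whether $k$ polynomial equations and any number of inequalities have a solution in a cube of fixed dimension $n\ge3$. Each polynomial has its own degree bound, which is part of the input. For exact rational data this problem is in P.

If $k=0$ or $k>n$, essentially the minimal number of digits suffices. If $k=1$ and the equation has degree $D$, then $D+1$ times the minimal number suffices, up to an additive term independent of the coefficients. Unless P = NP, no algorithm for all degrees improves this factor. If $2\le k\le n$, then no polynomial in the minimal number of digits and the number of coefficients suffices, unless P = NP. This last statement holds already for three equations in three unknowns, with no inequalities.

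## 1. Introduction

**1.1** In [12], Renegar began a complexity theory for real data known to finite precision. He showed that linear programs can be solved in polynomial time from a constant multiple of the number of digits that any method needs.

He left two questions about the reach of the theory. For broader classes of problems, must the constant multiple be replaced by a polynomial in the dimensions? And can a problem be hard in traditional complexity theory but easy in the new one?

We answer the first question for polynomial systems in a fixed number of variables. The polynomial multiple is necessary, and in general it is not sufficient. The deciding parameter is the number of equations. The second question has a simple affirmative answer (Section 5). Thus, if P ≠ NP, neither notion of tractability implies the other.

**1.2** Fix $n$ and $k$, and let $Q:=[-1,1]^n$. The problem is to decide the consistency of

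$$f_1(x)=\dots=f_k(x)=0,\qquad g_1(x)\ge0,\ g_2(x)\ge 0,\ \dots,\qquad x\in Q .$$

The *format* of a system is a nonempty list of positive degree bounds, one for each polynomial. The data vector $d\in\mathbb R^N$ lists the coefficients of all monomials that the format permits. For vectors and polynomials, $\|\cdot\|$ is the largest absolute value of a coefficient. As in [12], put

$$\rho(d):=\sup\{\delta;\ \|d'-d\|<\delta\Rightarrow d' \text{ has the same answer as } d\},\qquad C(d):=\|d\|/\rho(d),$$

with $C(d)=\infty$ if $\rho(d)=0$. The zero instance is consistent and is a limit of inconsistent ones, so $C(d)\ge1$. About $\log C(d)$ digits of the data are needed to determine the answer.

An algorithm receives the format, a rational vector $\bar d$ and a rational $\bar\delta$ with $\|d-\bar d\|<\bar\delta$. It replies "Consistent" or "Inconsistent", or it defers. It is *correct* if each decision holds for every $d$ compatible with the input. We call it *admissible* if it is correct and runs in time polynomial in the bit-length of the input.

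In the terminology of [12], an admissible algorithm is *fully efficient* if, for some polynomial $p$ and constant $E$, it decides whenever

$$\frac{\bar\delta}{\|d\|}\le\frac1{p(N)\,C(d)^{E}}. \tag{1.1}$$

The weaker requirement suggested there for broader classes of problems is that it decide whenever

$$\frac{\bar\delta}{\|d\|}\le\frac1{p_1(N)\,C(d)^{p_2(N)}}. \tag{1.2}$$

First-order sentences over the reals, with rational coefficients, densely written polynomials and a bounded number of variables, can be decided in polynomial time [11]. In particular, the system $\bar d$ itself is easy to decide. The difficulty is in knowing that $d$ has the same answer.

**1.3** We first state what can be done.

**Theorem 1.1.** *For fixed $n$ and $k$ there is an admissible algorithm with the following properties.*

(a) *If $k=0$, or $k>n$, or $d$ is inconsistent, it decides whenever $\bar\delta/\|d\|\le 1/(3N\,C(d))$.*

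(b) *If $k=1$ and the equation has degree bound $D$, it decides whenever*

$$\frac{\bar\delta}{\|d\|}\le\big[(4N)^{n+2}\,C(d)\big]^{-(D+1)} .$$

*In particular, it meets requirement (1.2).*

Our main result is that this is essentially all that can be done.

**Theorem 1.2.** *Fix $n\ge3$, assume* P ≠ NP, *and let $p$ be any polynomial.*

(a) *Let $k=1$ and $0<\gamma\le 1$. No admissible algorithm decides whenever*

$$\frac{\bar\delta}{\|d\|}\le 2^{-p(N)}\,C(d)^{-(D+1-\gamma)},$$

*even if this is demanded only for all sufficiently large $D$. In particular, (1.1) cannot be met.*

(b) *Let $2\le k\le n$. No admissible algorithm decides whenever $C(d)<\infty$ and*

$$\log(\|d\|/\bar\delta)\ge p(N,\log C(d)).$$

*In particular, (1.2) cannot be met. For $k\ge3$ this holds without inequalities, and it also holds with $\mathbb R^n$ in place of $Q$.*

So the best exponent is $1$ with no equation, $D+1$ with one equation, and larger than every polynomial with two.

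**Remarks.** The lower bounds need equations of unbounded degree. Otherwise one can quantify over all perturbations of the equations, and exponent $1$ results.

Our hard instances give different degree bounds to different polynomials. We do not settle the case of a common bound, the remaining cases with $n\le2$, or the case of two equations without inequalities.

**1.4** Vera [13] extended the results of [12] to other forms of linear constraints. Filipowski [5] treated linear programs in which some matrix entries are known to be zero.

Hardness results for uncertain linear data go back to Poljak and Rohn [10]; see the survey [8]. They concern a growing number of variables. In Theorem 1.2(b) there are three variables, and hardness persists however small the data error is.

Numerical algorithms for polynomial systems, such as those of Cucker and Smale [4] and Bürgisser, Cucker and Lairez [3], use condition numbers that are infinite when every solution is singular; see also [2]. Such numbers can be far larger than $C(d)$. Theorem 1.2(b) shows that, unless P = NP, a polynomial-time theory cannot avoid some such substitution.

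The closest work known to us concerns arbitrary *continuous* perturbations. There, robust solvability is a topological property; see Franek, Ratschan and Zgliczynski [7] and Franek and Krčál [6]. For three piecewise linear equations on a three-dimensional complex it can be decided in polynomial time [6].

The systems behind Theorem 1.2(b) are of another kind. Arbitrarily small continuous perturbations remove all their solutions. Whether perturbations *of the permitted degrees* can do so encodes satisfiability. The tools of the proof are classical: Chebyshev's alternation argument and a continuation theorem of Browder [1].

## 2. A Relation Between the Condition Measure and Changes of Sign

The next proposition says that, for one equation, the intermediate value theorem certifies every well-posed consistent instance.

**Proposition 2.1.** *Let $d$ be consistent, with one equation $f=0$ of degree bound $D$. Assume $\|d\|=1$ and $\rho:=\rho(d)>0$, and put*

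$$\theta:=\rho\,\big[\rho/(4N)^{n+2}\big]^{D}.$$

*Then there are $a,b\in Q$ such that $f(a)\ge\theta$, $f(b)\le-\theta$, and every $g_l$ is at least $\theta$ on the segment $[a,b]$.*

**Proof.** Write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients. This norm is submultiplicative and bounds values on $Q$. We have $\|f\|_1\ge\rho$, since otherwise adding a constant smaller than $\rho$ would remove all zeros of $f$.

Let $r:=\rho/(8N^2)$. For $\xi\in Q$, the substitution $x\mapsto(1-r)x+r\xi$ changes a monomial of degree $e$ by at most $2re$ in $\|\cdot\|_1$. All degrees are at most $N$, so it changes each polynomial of the system by at most $2rN^2=\rho/4$.

Let $\Xi:=\{-1,-1+2/D,\dots,1\}^n$, and let $\tilde f(x)$ be the average of $f((1-r)x+r\xi)$ over $\xi\in\Xi$. The system $\tilde f=0$, $g_l-\rho/2\ge0$ has the same format as $d$ and lies within $\rho/2$ of it. Hence it has a solution $x^*\in Q$. On the cube $(1-r)x^*+rQ\subseteq Q$, every $g_l$ is at least $\rho/4\ge\theta$.

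Let $q(\xi):=f((1-r)x^*+r\xi)$ and $M:=\max_\Xi|q|$. Inverting the substitution, and then using Lagrange interpolation on $\Xi$, gives

$$\rho\le\|f\|_1\le(2/r)^D\|q\|_1\le(2/r)^D(D+1)^nD^{nD}M .$$

The values of $q$ on $\Xi$ sum to zero. So they include values of both signs with magnitude at least $M/(D+1)^n$. Since $D+1\le2^D$, this is at least $\rho(r/2)^D(4D)^{-nD}\ge\theta$. □

## 3. The Algorithm

Put $\mu:=N\bar\delta$. On $Q$, each polynomial of an instance compatible with the input is within $\mu$ of the corresponding polynomial $\bar f_l$ or $\bar g_l$.

(1) If no $x\in Q$ satisfies all the conditions $|\bar f_l(x)|\le\mu$ and $\bar g_l(x)\ge-\mu$, reply "Inconsistent".

(2) If $k=0$ and some $x\in Q$ satisfies all $\bar g_l(x)\ge\mu$, reply "Consistent".

(3) If $k=1$ and there are $a,b\in Q$ with $\bar f_1(a)\ge\mu$, $\bar f_1(b)\le-\mu$, and all $\bar g_l\ge\mu$ on $[a,b]$, reply "Consistent".

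(4) Otherwise defer.

**Proof of Theorem 1.1.** Correctness follows from the choice of $\mu$ and the intermediate value theorem. Each test is a sentence in at most $2n+1$ variables, so the running time is polynomial [11].

For (a), the hypothesis gives $2\mu<\rho(d)$.

- Suppose $d$ is inconsistent. A point satisfying the conditions in (1) would solve $d$ after changes of at most $2\mu$ in the constant terms. So there is no such point, and (1) applies.
- Suppose $k=0$ and $d$ is consistent. Then the system $g_l-2\mu\ge0$ is consistent, so (2) applies.
- Suppose $k>n$. The image of $Q$ under $(f_1,\dots,f_k)$ has empty interior, so every consistent instance has $\rho(d)=0$. Nothing more is required.

For (b), we may assume that $d$ is consistent and, by scaling, that $\|d\|=1$. The hypothesis gives $2\mu\le\theta$, so (3) applies by Proposition 2.1.

It remains to obtain the form (1.2) for such $d$. Divide the nonconstant coefficients of $f$ by $N+1$, and move its constant term away from zero by $N/(N+1)$. The result has no zero in $Q$. Hence $C(d)\ge1+1/N$, so $C(d)^N\ge2$. The factor $(4N)^{(n+2)(D+1)}$ is therefore at most a polynomial power of $C(d)$. □

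## 4. The Lower Bounds

**4.1** Let $\Phi$ be a 3-CNF formula with $m\ge2$ clauses, each containing three distinct variables. By adding unused variables, we assume that there are exactly $\nu:=5m$ variables.

Throughout this section $K$ denotes a number of the form $2^{m^c}$, where the integer $c$ may increase from one occurrence to the next. The integer $c$ never depends on $\Phi$, on a truth assignment, on a perturbation, or on the free parameters $R$, $t$, $\theta$ below. Thus each $K$ can be computed in polynomial time.

We use freely that the bound $K$ on coefficients survives arithmetic with polynomials of degree $m^{O(1)}$ in three variables. It also survives Lagrange interpolation at $m^{O(1)}$ nodes in $[-1,1]$ that are at least $1/K$ apart.

Theorem 1.2 rests on two propositions, in both of which $n=3$.

**Proposition 4.1.** *Given $\Phi$ and a rational $0<R\le1/K$, one can compute in polynomial time a rational instance $d$ with one equation and four inequalities. Its format is independent of $R$, its equation has degree $D\ge m$, and $1\le\|d\|\le K$. Moreover:*

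(i) *If $\Phi$ is unsatisfiable, then $d$ is consistent and $\rho(d)\ge R/K$.*

(ii) *If $\Phi$ is satisfiable, some inconsistent instance lies within $KR^{D+1}$ of $d$.*

**Proposition 4.2.** *Given $\Phi$, one can compute in polynomial time two rational instances. The first has three equations and no inequality. The second has two equations and two inequalities. Each satisfies $1\le\|d\|\le K$, and:*

(i) *If $\Phi$ is unsatisfiable, every instance within $1/K$ of $d$ has a solution in $Q$.*

(ii) *If $\Phi$ is satisfiable, $d$ is a limit of inconsistent instances. For the first instance, these have no solution in all of $\mathbb R^3$.*

We deduce the theorem first.

**Proof of Theorem 1.2.** Unused variables can be added in both propositions. For (i) set them to zero, and for (ii) keep the same perturbation.

For $k>3$, add equations $w_1=\dots=w_{k-3}=0$ in new variables, with degree bound one, to the first instance of Proposition 4.2. After a perturbation of size $t\le1/K$, they express $w$ as an affine function of the original variables, with coefficients at most $Kt$. Substituting gives a perturbation of size $Kt$ of the original instance, in the same format. So (i) persists, and (ii) clearly does.

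(a) Repeating clauses makes $D$ as large as required. Take $d$ from Proposition 4.1. Run the supposed algorithm on $\bar d=d$ and $\bar\delta=2KR^{D+1}$, with $K$ as in (ii).

If $\Phi$ is satisfiable, correctness forbids the reply "Consistent". If $\Phi$ is unsatisfiable, then $C(d)\le K/R$. That reply is then forced as soon as

$$2KR^{D+1}\le2^{-p(N)}(R/K)^{D+1-\gamma}.$$

This holds for an $R$ of polynomial bit-length. So satisfiability is decided in polynomial time.

(b) Take $d$ from Proposition 4.2. If $\Phi$ is unsatisfiable, then $\log C(d)\le m^{O(1)}$. The reply "Consistent" is therefore forced on $\bar d=d$ with a $\bar\delta$ of polynomial bit-length. If $\Phi$ is satisfiable, that reply is incorrect for every $\bar\delta>0$. □

**4.2** Both constructions use one family of plane curves. We name the variables $x,y,z$. Let $W:=2m$, and let $T$ be the Chebyshev polynomial of degree $W$. For an integer $I\in\{\nu,5\nu\}$, put

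$$v:=y-\tfrac12T(x),\qquad c_i:=\frac i{4I}\quad(0\le i\le I),\qquad u:=\prod_{i=0}^I(v-c_i).$$

The zero set of $u$ in the plane consists of the disjoint graphs $\Gamma_i:=\{v=c_i\}$. Over $|x|\le1$ they satisfy $-\frac12\le y\le\frac34$. Let $\Lambda_i$ be the Lagrange polynomials for the nodes $c_i$. Let $b_j:=j/(4m)$ for $1\le j\le m$, with Lagrange polynomials $L_j$.

Call a number $b\in[0,\frac14]$ a *level*. The line $y=b$ meets $\Gamma_i$ where $T(x)=2(b-c_i)\in[-\frac12,\frac12]$. We call these points *crossings*.

The interval $[-1,1]$ splits into $W$ intervals on which $T$ runs monotonically between $-1$ and $1$, and $0$ is one of their endpoints. On $[-1,1]$ we have $|T'|\le W^2$, and $|T'|\ge1$ wherever $|T|\le\frac34$. The following facts result.

**(G1)** From left to right, the crossings at one level form $W$ blocks, half of them on each side of $x=0$. Each block has one point on each curve. The order of the curves alternates between $0,\dots,I$ and $I,\dots,0$.

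**(G2)** The abscissas of the crossings at one level are at least $1/K$ from each other and from $-1,0,1$. Changing the level by $\eta$ moves each by at most $2\eta$. Crossings of one curve at levels $b\ne b'$ have abscissas at least $2|b-b'|/W^2$ apart.

**(G3)** If $|u|\le R$ at a point, then $|v-c_i|\le KR$ there for some $i$. Indeed, all factors of $u$ but one have magnitude at least $1/(8I)$.

**4.3** We now prove Proposition 4.1. Take $I=5\nu$. For each variable $a=1,\dots,\nu$, give the five curves $5a-5,\dots,5a-1$ the *types*

$$+,\quad-,\quad+,\quad\text{free},\quad-.$$

Give the last curve type $+$. Curve $5a-3$ is *active* for clause $j$ exactly when $a$ occurs positively in that clause. Curve $5a-1$ is active exactly when $a$ occurs negatively. All other curves are active for all clauses.

Suppose each curve has a sign $\sigma_i$, equal to its type unless it is free. Read the sign $\sigma$ of curve $5a-2$ as the truth value of $a$, with $+$ meaning true. The active signs from curve $5a-5$ to curve $5a$ are

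$$(+,-,+,\sigma,+),\qquad(+,-,\sigma,-,+),\qquad\text{or}\qquad(+,-,\sigma,+),$$

according as $a$ occurs positively, negatively, or not at all. Such a sequence has four sign changes if $a$ supplies a false literal, and two otherwise. So the full sequence of active signs has $2\nu+6$ changes for a violated clause, and at most $2\nu+4$ for a satisfied one.

Put $\zeta_i:=0$ for a free curve. For any other curve put

$$\zeta_i(y):=\pm\prod_{j:\ i\text{ active for }j}(y-b_j)^2,$$

where the sign is its type. Let $\zeta:=\sum_i\Lambda_i(v)\zeta_i(y)$ and $D:=W(2\nu+6)-1$, which is odd. The instance is

$$Rz^D=0,\qquad R\pm u\ge0,\qquad R\pm(z-\zeta)\ge0,$$

with degree bound $D$ for the equation and $(I+1)W$ for the inequalities.

*Proof of (i).* Consider a perturbation of size at most $R/K$, with equation $f'=0$. Its inequalities still hold on the connected curves

$$\hat\Gamma_i:=\{|x|\le1,\ v=c_i,\ z=\zeta_i(y)\}\subset Q .$$

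Suppose it is inconsistent. Then $f'$ has a constant sign $\sigma_i$ on each $\hat\Gamma_i$. If $i$ is not free, then $|z|\ge4^{-2m}$ at the point with $x=1$. There $Rz^D$ dominates the perturbation, so $\sigma_i$ is the type of $i$.

The resulting assignment violates some clause $j$. The line $y=b_j$, $z=0$ meets each active $\hat\Gamma_i$ at all $W$ crossings. By (G1), $f'$ changes sign at least $W(2\nu+6)=D+1$ times along this line. This is impossible in degree $D$.

*Proof of (ii).* Take the signs $\sigma_i$ from a satisfying assignment. For each $j$ there is a polynomial $B_j$ of degree at most $2\nu+4$, with $\|B_j\|\le K$, such that $\sigma_iB_j(c_i)\ge1/K$ for all $i$ active for $j$. To get it, place one root for each sign change, midway between two consecutive nodes. Put

$$\Delta:=\sum_jL_j(y)^2B_j(v).$$

Its degree is at most $W(2\nu+4)+2m-2\le D$.

Since $\sum_jL_j^2\ge1/m$, we have $\sigma_i\Delta\ge1/K$ all along each free curve. On any other curve the same holds when $y$ is within $1/K$ of a level $b_j$ for which the curve is active. For the remaining $y$ we have $\sigma_i\zeta_i(y)\ge1/K$.

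Now let a point of $Q$ satisfy the four inequalities. By (G3), $|v-c_i|\le KR$ and $|z-\zeta_i(y)|\le KR$ for some $i$. For $R\le1/K$, one of two cases therefore holds:

- $\sigma_i\Delta\ge1/K$ and $\sigma_iz\ge-KR$;
- $\sigma_iz\ge1/K$.

In the first case $\sigma_i(Rz^D+\epsilon\Delta)>0$ for $\epsilon:=KR^{D+1}$ with a suitable $K$. In the second case the same expression is at least $R/K-K\epsilon$, which is positive for $R\le 1/K$. So adding $\epsilon\Delta$ to the equation makes the system inconsistent. □

**4.4** We turn to the construction for Proposition 4.2. In 4.3 the equation was very small on the regions that carry the truth values. With two equations we can make both vanish there identically, and this removes any dependence on scale.

Take $I=\nu$, and put

$$r:=\nu+2,\qquad D:=mr+1 .$$

A vector $\sigma\in\{\pm1\}^{\nu+1}$ now encodes the assignment in which $a$ is true exactly when $\sigma_{a-1}=\sigma_a$. Every assignment arises in this way.

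Let $\pi_{aj}(x)$ be $1$, $-1$ or $x$, according as $a$ occurs in clause $j$ positively, negatively, or not at all. Put $e_{ij}:=\prod_{a\le i}\pi_{aj}$. The *$j$-label* of a crossing $(x,b)\in\Gamma_i$ is the sign of $\sigma_ie_{ij}(x)$.

**Lemma 4.3.** *Let $\kappa$ be the number of sign changes among the $j$-labels at any one level. Then:*

- *$\kappa\ge D-r+1$ always;*
- *$\kappa\le D-m$ if clause $j$ is satisfied;*
- *$\kappa\ge D+1$ if clause $j$ is violated.*

**Proof.** Within a block, the labels on $\Gamma_{a-1}$ and $\Gamma_a$ differ exactly when $\sigma_{a-1}\sigma_a\pi_{aj}(x)<0$. This happens in all $2m$ blocks if $a$ supplies a false literal, in none if it supplies a true one, and in $m$ blocks if it does not occur.

Consecutive blocks end and begin on the same curve, so a change between blocks can occur only across $x=0$. With $\ell$ false literals, $\kappa$ is therefore $m(\nu-3)+2m\ell$ or one more. The claims follow from $D=m(\nu+2)+1$, $\nu=5m$ and $m\ge2$. □

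Next we replace each level $b_j$ by a cluster of $r$ nearby levels

$$b_{jl}:=b_j-l\eta\qquad(0\le l<r).$$

**Lemma 4.4.** *There is a choice $\eta=1/K<1/(8mr)$ with the following property. If $\sigma$ satisfies $\Phi$, then some polynomial $\Delta(x,y)$ of degree at most $D$ has $\|\Delta\|\le K$ and*

$$\sigma_ie_{ij}\Delta\ge1/K\quad\text{at every crossing of }\Gamma_i\text{ at level }b_{jl},\text{ for all }i,j,l.$$

**Proof.** Let $\Delta_j(x)$ have leading coefficient $\pm1$ and one root midway between each two consecutive crossings at level $b_j$ whose $j$-labels differ. Choose its sign to match the labels. By Lemma 4.3, $\Delta:=\sum_jL_j(y)\Delta_j(x)$ has degree at most $D$.

By (G2), the required bounds hold at the levels $b_j$, with constants that do not involve $\eta$. Again by (G2), they persist at the levels $b_{jl}$ once $\eta\le1/K$. □

Fix this $\eta$. From now on, "crossing" means a crossing at one of the $D-1$ levels $b_{jl}$, and a crossing at level $b_{jl}$ carries its $j$-label. Let $L_{jl}$ be the Lagrange polynomials for these levels, and put

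$$h(y):=\prod_{j,l}(y-b_{jl}),\qquad s(x,y):=\sum_{i,j,l}\Lambda_i(v)L_{jl}(y)e_{ij}(x).$$

At a crossing of $\Gamma_i$ at level $b_{jl}$ we have $s=e_{ij}$. So its label is the sign of $\sigma_is$. Moreover,

$$s^2+h^2\ge1/K\quad\text{on }\Gamma_i\cap\{|x|\le1\}. \tag{4.1}$$

Indeed, if $y$ is within $1/K$ of some $b_{jl}$, then $|T(x)|\le\frac34$. Hence $|x|\ge1/(4W^2)$ and $|s|\ge|e_{ij}(x)|/2\ge1/K$. For all other $y$ we have $|h|\ge1/K$.

The two instances are

$$zh=0,\qquad zs=0,\qquad u=0, \tag{4.2}$$

$$zh=0,\qquad zs=0,\qquad R_0\pm u\ge0, \tag{4.3}$$

where $R_0=1/K$ is fixed in 4.5. The degree bound is $D$ for $zh$, and $(\nu+1)W$ for the constraints involving $u$. For $zs$ it is $D':=W(\deg s+2D+\nu)$.

The idea is as follows. Eliminating $z$ from $zh+\Delta=0$ and $zs+\alpha=0$ leaves $s\Delta-h\alpha=0$. To remove all solutions, this expression must have a constant sign $\sigma_i$ on each $\Gamma_i$. The polynomial $\alpha$ may have large degree, but it has no effect at the crossings. There $\Delta$ must match the labels, and $\Delta$ has degree at most $D$.

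**4.5** We prove part (ii) of Proposition 4.2. Let $\sigma$ satisfy $\Phi$, and take $\Delta$ from Lemma 4.4.

Parametrize $\Gamma_i$ by $x$. The restriction of $h$ to $\Gamma_i$ has degree $W(D-1)$ and leading coefficient at least $1$. Its roots are simple, and they are exactly the abscissas of the crossings $P$ on $\Gamma_i$. By (G2) they are $1/K$ apart. Let $\ell_P(x)$ be the Lagrange polynomials for these roots, and put

$$\varphi_i(x):=\sum_{P}s(P)\Delta(P)\,\ell_P(x)^2 .$$

Since $\sum_P\ell_P=1$, we have $\sigma_i\varphi_i\ge1/K$ on all of $\mathbb R$.

The polynomial $(s\Delta)|_{\Gamma_i}-\varphi_i$ vanishes at every root of $h|_{\Gamma_i}$. So it equals $\alpha_i(x)\,h|_{\Gamma_i}$ for a polynomial $\alpha_i$. Put $\alpha:=\sum_i\Lambda_i(v)\alpha_i(x)$. Then $\deg\alpha\le D'$ and $\|\alpha\|\le K$, and

$$\varphi:=s\Delta-h\alpha$$

restricts to $\varphi_i$ on $\Gamma_i$. Thus $\varphi$ has no real zero with $u=0$. By (G3), for a suitable $R_0=1/K$ it has no zero in $[-1,1]^2$ with $|u|\le R_0$.

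For any $\epsilon>0$, replace the first two equations by $zh+\epsilon\Delta=0$ and $zs+\epsilon\alpha=0$. Together they imply $\varphi=0$, so both perturbed systems are inconsistent. □

**4.6** We prove part (i). Assume that $\Phi$ is unsatisfiable. General perturbations also move the crossings, so we need a stable form of the statement that $\Delta$ cannot match the labels.

Let $q_1=(0,1)$, $q_2=(1,1)$ and $q_3=(0,-1)$. These points are affinely independent, and $|h|\ge1/K$ at each.

**Lemma 4.5.** *Let $\Delta(x,y)$ have degree at most $D$ and vanish at $q_1,q_2,q_3$. Suppose that for some $\sigma$ and some $\theta\ge0$,*

$$(\text{label of }P)\cdot\Delta(P)\ge-\theta\quad\text{at every crossing }P.$$

*Then $\|\Delta\|\le K\theta$.*

**Proof.** We begin with one variable. Let $x_0<\dots<x_{e+1}$ be points of $[-1,1]$ that are $1/K$ apart, where $e\le D$. Let $\psi$ have degree at most $e$, and suppose $(-1)^a\psi(x_a)\ge-\theta$ for all $a$. The divided difference of order $e+1$ vanishes, that is,

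$$\sum_a\omega_a(-1)^a\psi(x_a)=0,\qquad\omega_a:=\prod_{a'\ne a}|x_a-x_{a'}|^{-1}\in[1/K,K].$$

Hence $|\psi(x_a)|\le K\theta$ for all $a$, and $\|\psi\|\le K\theta$ by interpolation.

Now $\sigma$ violates some clause $j$. By Lemma 4.3, the preceding argument applies with $e=D$ at each of the $r$ levels $b_{jl}$. It gives $\|\Delta(\cdot,b_{jl})\|\le K\theta$. Divide with remainder in the variable $y$:

$$\Delta=\Delta_1\prod_l(y-b_{jl})+\Delta_2,\qquad\deg\Delta_1\le D-r,\quad\deg_y\Delta_2<r .$$

Interpolation gives $\|\Delta_2\|\le K\theta$.

At each of the other levels, $\Delta-\Delta_2$ has degree at most $D-r$ in $x$ and matches the labels up to an error $K\theta$. By Lemma 4.3, the one-variable argument applies again, with $e=D-r$. So $\|\Delta(\cdot,b)\|\le K\theta$ at all $D-1$ levels $b$.

Dividing by $h$ now gives $\Delta=h\lambda+\Delta_3$, with $\lambda$ affine and $\|\Delta_3\|\le K\theta$. Evaluating at $q_1,q_2,q_3$ shows that $\|\lambda\|\le K\theta$. □

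We also use Browder's theorem [1]: *if $X\subset\mathbb R^2$ is nonempty, compact and convex, and $\Psi:[-1,1]\times X\to X$ is continuous, then the set $\{(x,w);\ \Psi(x,w)=w\}$ has a connected subset meeting both $x=-1$ and $x=1$.*

**Proof of Proposition 4.2(i).** It suffices to treat (4.2). Indeed, a solution of the first two perturbed equations with $u=0$ exactly also satisfies the perturbed inequalities of (4.3), provided the perturbation is at most $R_0/N$.

Let $(g',f',u')$ be within $t$ of $(zh,zs,u)$, where $t>0$. Each of the boundedly many smallness conditions below has the form $t\le1/K$.

*Step 1: a change of coordinates.* For $|z|\le1$ we have $|g'(q_a,z)-zh(q_a)|\le Kt$. So $g'(q_a,\cdot)$ has a zero $z_a$ with $|z_a|\le Kt$. Let $\lambda(x,y)$ be the affine function with $\lambda(q_a)=z_a$ for $a=1,2,3$.

Substitute $z+\lambda$ for $z$ in all three polynomials. This preserves the degree bounds, and the perturbation now has size at most $Kt$. Keeping the same names, write

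$$g'=zh'(x,y,z)+\Delta(x,y),\qquad f'=zs+\alpha(x,y,z).$$

Here $\|h'-h\|$, $\|\Delta\|$ and $\|\alpha\|$ are at most $Kt$, and $\Delta$ vanishes at $q_1,q_2,q_3$.

Put $\beta:=t^{1/2}$ and consider the tubes

$$U_i:=\{|x|\le1,\ |v-c_i|\le\beta,\ |z|\le\beta\}.$$

In the original coordinates they lie in $Q$. Suppose, for a contradiction, that none of them contains a solution.

*Step 2: a sign for each tube.* Define

$$F:=sf'+h'g'=z(s^2+h'^2)+s\alpha+h'\Delta,\qquad G:=sg'-h'f'=s\Delta-h'\alpha .$$

By (4.1), $s^2+h'^2\ge1/K$ on $U_i$. So there $F=G=0$ implies $f'=g'=0$.

Since $\beta/K>Kt$, the function $F$ has sign $\pm$ on the face $z=\pm\beta$. Likewise, for a fixed $\chi_i\in\{1,-1\}$, the function $\chi_iu'$ has sign $\pm$ on the face $v-c_i=\pm\beta$.

Use the coordinates $w=(v-c_i,z)\in X:=[-\beta,\beta]^2$. Let $\Psi(x,w)$ be the point of $X$ nearest to $w-(\chi_iu',F)$. The signs on the faces show that every fixed point satisfies $u'=F=0$. Browder's theorem therefore gives a connected set $Z_i\subseteq U_i$, joining $x=-1$ to $x=1$, on which $u'=F=0$.

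By assumption $G$ has no zero on $Z_i$. Let $\sigma_i$ be its sign there.

*Step 3: the sign at a crossing.* Let $P=(x_P,b)$ be a crossing on $\Gamma_i$, and consider the part of $U_i$ with $|x-x_P|\le t^{1/4}$. On its two ends,

$$y-b=\tfrac12\big(T(x)-T(x_P)\big)+(v-c_i)$$

has opposite signs and magnitude between $t^{1/4}/4$ and $Kt^{1/4}$. Hence $h$ has opposite signs on the two ends, with magnitude at least $t^{1/4}/K$. So $h'$ also has opposite signs there.

It follows that $h'$ vanishes at some point $P'$ of $Z_i$ in this part. Otherwise we could assign its points of $Z_i$ to the left or the right according to the sign of $h'$, and $Z_i$ would split into two disjoint, nonempty, relatively closed sets.

At $P'$ we have $G=s\Delta$, so $\sigma_is(P')\Delta(P')>0$. In particular $\Delta\ne0$. The projection of $P'$ to the plane is within $Kt^{1/4}$ of $P$, and $|s(P)|\ge1/K$. Thus $s(P')$ and $s(P)$ have the same sign, and

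$$(\text{label of }P)\cdot\Delta(P)\ge-Kt^{1/4}\|\Delta\| .$$

This holds at every crossing. Lemma 4.5 gives $\|\Delta\|\le Kt^{1/4}\|\Delta\|$, which contradicts $\Delta\ne0$ once $t\le1/K$. □

**Remark.** For every $\Phi$, the equations $zh+\epsilon s=0$, $zs-\epsilon h=0$, $u=0$ have no real solution when $\epsilon\ne0$, because they imply $s^2+h^2=0$ on some $\Gamma_i$. This perturbation exceeds the degree bound $D$. So for unsatisfiable $\Phi$, the system (4.2) is well-posed and consistent, yet no test that is valid for all continuous perturbations can certify it. This conclusion needs no complexity assumption.

## 5. Two Simple Complements

**5.1** A traditionally hard problem can have a fully efficient algorithm. For $d=(c,H)$, ask whether $0$ is a local minimizer of $c^Tx+x^THx$ on $x\ge0$, the dimension being part of the input. This is coNP-hard already for $c=0$, by Murty and Kabadi [9].

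The answer is yes if $\min_jc_j>0$ and no if $\min_jc_j<0$. Hence $\rho(d)=|\min_jc_j|$. Reply yes if $\min_j\bar c_j\ge\bar\delta$, reply no if $\min_j\bar c_j\le-\bar\delta$, and defer otherwise. This meets (1.1) with $E=1$ and $p=2$.

**5.2** Finally we return to the programs $\max\{c^Tx;\ Ax\le b,\ x\ge0\}$ of [12]. There an algorithm returns a point and a bound $\bar\epsilon$ on its $\ell_\infty$-distance to the optimal set. The condition measure $C(d,\epsilon)$ is $\|d\|$ divided by the supremum of those $\delta$ for which one point is within $\epsilon$ of the optimal sets of all instances within $\delta$ of $d$.

Suppose that entries of $A$, $b$ and $c$ may be declared exactly zero, and that all instances in these definitions respect the declaration. (In [5], such knowledge concerns entries of $A$.)

**Proposition 5.1.** *In this setting, unless* P = NP, *there are no polynomials $p_1,p_2$ and admissible algorithm such that $\bar\epsilon\le p_1(N)\epsilon$ whenever $C(d,\epsilon)<\infty$ and $\log(\|d\|/\bar\delta)\ge p_2(N,\log C(d,\epsilon))$.*

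**Proof.** Given $\Phi$, let $S_j(x)$ be the sum of the literals of clause $j$, written as $x_a$ or $1-x_a$. Choose an integer $M\ge10$ with $M>3p_1(N)$. Maximize $2\sum_ax_a+w/M$ over nonnegative $x,y,w$ subject to

$$x_a\le y_a,\qquad y_a\le x_a,\qquad x_a\le1,\qquad w/M\le2,\qquad w/M\le1+S_j(x).$$

Declare all zero entries. Perturb the others by at most $t:=\gamma/M^2$, where $\gamma$ is a small absolute constant.

The first two rows for $a$ either force $x_a=y_a=0$, or allow every $x_a\ge0$, with $y_a=(1+O(t))x_a$. Call $a$ true in the second case. Every assignment arises from arbitrarily small perturbations.

For feasible $x$, the best $w$ is $M\min\{2,\,1+\min_jS_j(x)\}+O(\gamma)$. Its contribution to the objective is $(1+O(\gamma))$-Lipschitz in each $x_a$. So at an optimum every true $x_a$ is at its upper bound. Consequently $w=2M+O(\gamma)$ if the assignment satisfies $\Phi$, and $w=M+O(\gamma)$ otherwise.

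If $\Phi$ is unsatisfiable, all these optimal solutions are within $1$ of $(\frac12,\dots,\frac12,M)$. Then $C(d,1)=O(M^2)$, and polynomially many digits force $\bar\epsilon\le p_1(N)$. If $\Phi$ is satisfiable, both values of $w$ occur arbitrarily near $d$. Every correct bound then has $\bar\epsilon\ge M/3>p_1(N)$. □
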